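# MAXIMAL TAIL PERFORMANCE OF AFFINE EQUIVARIANT ESTIMATORS OF MULTIVARIATE LOCATION

Claude

*Autonomous unpublished manuscript*

Consider $n$ observations from a spherical density on $\mathbb R^p$, $p\ge2$, of order $(1+\|\mathbf x\|)^{-p-\alpha}$, such as a Student density. The largest number of finite moments that an affine equivariant location estimator can have is shown to be asymptotic to $\sigma^*n$, where $\sigma^*$ is the best constant in an inequality for ellipsoids. This constant is computed exactly for $\alpha\le\sqrt p$ and for $\alpha\ge4\sqrt p+20$, and to within 1 otherwise. It has the ideal value $\alpha$ if and only if $\alpha\le\sqrt p$. We also find the exact minimax tail performance over algebraically tailed distributions, and the asymptotic trade-off between tail performance and the breakdown point at data in general position.

*Key words and phrases.* Tail performance, affine equivariance, breakdown point, Helly's theorem.

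**1. Introduction.** Jurečková (1981) proposed to judge a location estimator, at a fixed sample size $n$, by how fast the probability of a large error tends to 0. Roughly, the tail performance is $B$ if a large error is as unlikely as $B$ large observations. He, Jurečková, Koenker and Portnoy (1990) connected this measure with the breakdown point of Donoho and Huber (1983). Lopuhaä and Rousseeuw (1991) carried the connection over to $\mathbb R^p$: At algebraically tailed distributions, a monotone translation equivariant estimator with breakdown point $m/n$ has $m\le B\le n-m+1$. Within that class, the highest breakdown point therefore gives the best guaranteed performance, about $n/2$.

However, monotonicity excludes every affine equivariant estimator except the sample mean (Remark 2.1). Kušnier and Mizera (2001) replaced monotonicity by scale equivariance in one dimension, and Zuo (2003) bounded the tail performance of multivariate estimators based on halfspace depth. Chen and Cherapanamjeri (2023) showed that affine equivariance worsens deviation bounds for the mean, in the worst case over all distributions with a covariance matrix. To our knowledge, the optimal tail performance at a given distribution has not been determined.

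How well, then, can an affine equivariant estimator perform? Let $p\ge2$ and let the density be spherical and of order $(1+\|\mathbf x\|)^{-p-\alpha}$. Sections 2 and 3 show that the best performance is asymptotic to $n\sigma^*/\alpha$, for a geometric constant $\sigma^*=\sigma^*(p,\alpha)$. Section 4 compares $\sigma^*$ with
$$\bar\sigma=\min\Big\{\alpha,\ \min_{k=2,\dots,p+1}\Big(\frac{\alpha+p}{k}+k-2\Big)\Big\}.\tag{1.1}$$
We prove that $\sigma^*=\bar\sigma$ for $\alpha\le\sqrt p$ and for $\alpha\ge4\sqrt p+20$. In between we have no general closed form, but $\bar\sigma-1\le\sigma^*\le\bar\sigma$ and $\sigma^*<\alpha$.

Thus the ideal performance $B\sim n$ is attainable precisely when $\alpha\le\sqrt p$. This includes the Cauchy distribution, and it is twice the performance of the coordinatewise median. Around $\alpha=4\sqrt p$, all affine equivariant estimators fall behind the coordinatewise median, whatever their breakdown point. The minimax performance over all algebraically tailed distributions is exactly $\lceil n/(p+1)\rceil$, for every $n$.

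Section 5 returns to the breakdown point. If a limiting breakdown point of at least $\varepsilon\le\frac12$ is required at data in general position, the best limit of $B/n$ is $\min\{\sigma^*/\alpha,1-\varepsilon\}$. The estimators that achieve these limits depend on $\alpha$, and we make no claim about computing them.

**2. Tail performance of equivariant estimators.** Throughout, $p\ge2$. An *estimator* is a Borel function $\mathbf t_n$ of a collection $\mathbf X$ of $n$ points in $\mathbb R^p$ that does not depend on their order and is *affine equivariant*: $\mathbf t_n(\mathbf{AX}+\mathbf v)=\mathbf A\mathbf t_n(\mathbf X)+\mathbf v$ for all nonsingular $\mathbf A$ and all $\mathbf v$. Let $X_1,\dots,X_n$ be a sample from a spherical distribution, whose center we may take to be $\mathbf 0$. The tail performance of $\mathbf t_n$ is
$$B(\mathbf t_n)=\liminf_{a\to\infty}\frac{-\log\Pr(\|\mathbf t_n(X_1,\dots,X_n)\|>a)}{-\log\Pr(\|X_1\|>a)},$$
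and $B_n^*$ denotes its supremum over all estimators.

The distribution is *algebraically tailed* if the denominator is asymptotic to $\alpha\log a$ for some $\alpha>0$. In that case $\alpha B(\mathbf t_n)$ is the supremum of the orders of the finite moments of $\mathbf t_n$. Except in Theorem 2.1, we assume a density $f$ with
$$c_1(1+\|\mathbf x\|)^{-p-\alpha}\le f(\mathbf x)\le c_2(1+\|\mathbf x\|)^{-p-\alpha},\qquad c_1,c_2,\alpha>0.\tag{2.1}$$
The Student distribution with $\alpha$ degrees of freedom is an example. We write
$$P=p+1,\qquad N=p+\alpha .$$

REMARK 2.1. Suppose that $\mathbf t_n$ is nondecreasing in each observation for the coordinatewise order, as in Theorem 4.1 of Lopuhaä and Rousseeuw (1991). If two collections have the same $j$th coordinates, either can be made to dominate the other by a shift in the remaining coordinates. Hence the $j$th coordinate of $\mathbf t_n$ is a function of the $j$th coordinates alone. Equivariance under permutations of the axes, shears and dilations makes this function linear, so $\mathbf t_n$ is the sample mean.

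Our bounds are expressed in terms of ellipsoids $E=E(\boldsymbol\mu,\boldsymbol\Sigma)=\{\mathbf x:(\mathbf x-\boldsymbol\mu)^{\rm T}\boldsymbol\Sigma^{-1}(\mathbf x-\boldsymbol\mu)\le1\}$, with $\boldsymbol\Sigma$ positive definite. The unit ball is denoted by $E_0$. For a point $\mathbf x$ and an affine function $g$ with gradient $\mathbf b$, put
$$\langle\mathbf x\rangle_E^2=1+(\mathbf x-\boldsymbol\mu)^{\rm T}\boldsymbol\Sigma^{-1}(\mathbf x-\boldsymbol\mu),\qquad \|g\|_E^2=g(\boldsymbol\mu)^2+\mathbf b^{\rm T}\boldsymbol\Sigma\mathbf b .$$
Then $\|\cdot\|_E$ is a euclidean norm on the $P$-dimensional space of affine functions, and $\langle\mathbf x\rangle_E$ is the dual norm of evaluation at $\mathbf x$. For ellipsoids $E$ and $M$ define
$$v(E)=\tfrac12\log\det\boldsymbol\Sigma,\qquad d(E,M)=\log\sup_{g\ne0}\frac{\|g\|_M}{\|g\|_E},$$
$$c(E,M)=v(E)-v(M)+Nd(E,M).$$
The function $d$ satisfies the triangle inequality, and $d\ge0$ because $\|1\|_E=1$. By duality, and because $\|g\|_M\le\sup_M|g|$,
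$$\langle\mathbf x\rangle_E\le e^{d(E,M)}\langle\mathbf x\rangle_M,\qquad e^{d(E,M)}\le\sup_{\mathbf x\in M}\langle\mathbf x\rangle_E\le\sqrt2\,e^{d(E,M)}.\tag{2.2}$$

LEMMA 2.1. *Let $g_1,\dots,g_s$ be linearly independent affine functions, and let $V_E$ be the $s$-dimensional volume, for the norm $\|\cdot\|_E$, of the parallelepiped they span. Then*
$$v(E)-v(M)+(P-s)\,d(E,M)\ge\log V_E-\log V_M.\tag{2.3}$$
*Consequently,*
$$c(E,M)\ge d(M,E)+\alpha\,d(E,M)\ge0.\tag{2.4}$$

PROOF. The basis $1,x_1,\dots,x_p$ spans volume $e^{v(E)}$. So for every basis, the ratio of its volumes in the two norms is $e^{v(E)-v(M)}$. Complete $g_1,\dots,g_s$ to a basis. Each of the $P-s$ new functions multiplies the volume by its distance to the span of its predecessors, and this distance is at most $e^{d(E,M)}$ times as large for $M$ as for $E$. This proves (2.3). For (2.4), take $s=1$ and let $g_1$ attain $d(M,E)$. □

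Ellipsoids $E_1,\dots,E_k$, $k\le P$, and numbers $r_1,\dots,r_k\ge0$ form a *conflict* if no point $\mathbf t$ satisfies $\log\langle\mathbf t\rangle_{E_j}\le r_j$ for all $j$.

LEMMA 2.2. *There is a constant $c_0>0$, depending only on $n$ and $f$, such that for every estimator, every conflict and all ellipsoids $M_1,\dots,M_n$, some $j$ satisfies*
$$\Pr\big(\log\langle\mathbf t_n\rangle_{E_0}>r_j\big)\ge c_0\exp\Big\{-\sum_{i=1}^nc(E_j,M_i)\Big\}.$$

PROOF. For some $j$, the inequality $\log\langle\mathbf t_n\rangle_{E_j}>r_j$ holds on at least a fraction $1/P$ of the volume of $M_1\times\dots\times M_n$. Write $E_j=E(\boldsymbol\mu,\boldsymbol\Sigma)$. By equivariance, the probability in question is the probability of this inequality for the sample $\boldsymbol\mu+\boldsymbol\Sigma^{1/2}X_i$. By (2.1) and (2.2), the density of such an observation on $M_i$ is at least a constant times $e^{-v(E_j)-Nd(E_j,M_i)}$. The volume of $M_i$ is proportional to $e^{v(M_i)}$. □

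We use three families of conflicts, in which $r\to\infty$. The values of $c$ follow from (2.2), and $\mathbf e_l$ is the $l$th unit vector.

TWO BALLS. Let $E_1,E_2$ be balls of radius $e^{-r}$ with centers $\pm2\mathbf e_1$, and let $r_1=r_2=r$. Then $c(E_j,E_0)=\alpha r+O(1)$.

FACETS OF A SIMPLEX. Let $2\le k\le P$. Put $g_j=x_j$ for $j<k$ and $g_k=1-x_1-\dots-x_{k-1}$. Obtain $E_j$ from a fixed unit ball centered on the hyperplane $g_j=0$ by shrinking the semiaxis orthogonal to that hyperplane to $e^{-r}$. With $r_j=r-2\log k$ this is a conflict, since $\log\langle\mathbf t\rangle_{E_j}\le r_j$ implies $|g_j(\mathbf t)|<1/k$.

Let $M_l$ have center $\mathbf e_l$ for $l<k$ and center $\mathbf 0$ for $l=k$, with semiaxes $e^{-r}$ in the first $k-1$ coordinates and 1 in the others. Then
$$c(E_j,M_l)=(k-2+N\delta_{jl})\,r+O(1).\tag{2.5}$$
Simplices also serve as obstructions in Davies and Gather (2005) and in Chen and Cherapanamjeri (2023).

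A BALL AND A DISC. Fix $x>0$. Let $E_1$ be the ball with center $\mathbf 0$ and radius $e^{-r}$. Let $E_2$ have center $3\mathbf e_1$ and semiaxes $e^{-xr},1,\dots,1$. With $r_1=r$ and $r_2=xr$ this is a conflict, and
$$c(E_1,E_2)=(\alpha+x)r+O(1),\qquad c(E_2,E_1)=\big(p+(N-1)x\big)r+O(1).\tag{2.6}$$

The simplex already settles the minimax problem.

THEOREM 2.1. *For every $n$,*
$$\max_{\mathbf t_n}\ \inf B(\mathbf t_n)=\lceil n/(p+1)\rceil,$$
*where the infimum is over all algebraically tailed spherical distributions. The maximum is attained by Tukey's median.*

PROOF. Apply Lemma 2.2 to (2.5) with $k=P$, using each $M_l$ at most $\lceil n/P\rceil$ times. Under (2.1) this gives $\alpha B(\mathbf t_n)\le n(p-1)+(p+\alpha)\lceil n/P\rceil$. Letting $\alpha\to\infty$ yields the upper bound.

The converse is the familiar depth argument [compare Zuo (2003)]. Every closed halfspace containing Tukey's median contains at least $\lceil n/P\rceil$ observations [see Donoho and Gasko (1992)]. So if this estimate has norm greater than $a$, at least $\lceil n/P\rceil$ observations do. □

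For fixed $\alpha$ we must consider all conflicts. Call $\sigma\ge0$ *admissible* if for every $n$ there is a constant $C$ such that
$$\max_{j}\Big\{\frac1n\sum_{i=1}^nc(E_j,M_i)-\sigma r_j\Big\}\ge-C\tag{2.7}$$
for all conflicts and all ellipsoids $M_1,\dots,M_n$. The admissible numbers form an interval containing 0. Let $\sigma^*=\sigma^*(p,\alpha)$ be its supremum.

THEOREM 2.2. *Under* (2.1), *$\limsup_n\alpha B_n^*/n\le\sigma^*\le\bar\sigma$. If $\alpha>\sqrt p$, then $\sigma^*<\alpha$.*

PROOF. Let $\sigma>\sigma^*$. Then for some $n_0$, inequality (2.7) with $n=n_0$ has counterexamples for arbitrarily large $C$. In these, every $r_j\ge C/\sigma$, because $c\ge0$. For any $n$, apply Lemma 2.2 using each $M_i$ at most $\lceil n/n_0\rceil$ times. This gives $\alpha B_n^*\le(n+n_0)\sigma$, which proves the first inequality. The two balls give $\sigma^*\le\alpha$, and (2.5) gives $\sigma^*\le N/k+k-2$.

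The function $x\mapsto1/(\alpha+x)+x/(p+(N-1)x)$ has value $1/\alpha$ and derivative $1/p-1/\alpha^2$ at 0. If $\alpha>\sqrt p$, it therefore exceeds $1/\sigma$ for some $x>0$ and $0<\sigma<\alpha$. Then there is a rational $q\in(0,1)$ with
$$(1-q)(\alpha+x)<\sigma,\qquad q\big(p+(N-1)x\big)<\sigma x.$$
For the ball and the disc, take a fraction $q$ of the $M_i$ equal to $E_1$ and the rest equal to $E_2$. By (2.6), $\sigma$ is not admissible. □

**3. Estimators with maximal tail performance.** We now show that conflicts are the only obstruction. Each ellipsoid is treated as a hypothesis about location and scatter, and receives a score for its lack of fit. The estimate is required to be close to every ellipsoid with a low score. Building estimators from tests goes back to Le Cam (1973). The use of Helly's theorem follows the centerpoint theorem and Chen and Cherapanamjeri (2023).

In this section $K$ denotes constants that depend only on $p$ and $\alpha$, whereas $C$ may also depend on $n$, $f$ and $\sigma$. Both may change from line to line. Let $\Delta$ be the metric $\Delta(E,E')=d(E,E')+d(E',E)$.

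For a list $\mathcal E=(E_1,\dots,E_k)$, with $k\le P$ and $E_j=E(\boldsymbol\mu_j,\boldsymbol\Sigma_j)$, and for a point $\mathbf x$, put
$$M_{\mathcal E}(\mathbf x)=E\Big(\mathbf x,\ \Big[\sum_j\langle\mathbf x\rangle_{E_j}^{-2}\boldsymbol\Sigma_j^{-1}\Big]^{-1}\Big).$$
The *score* of $E$ at the collection $\{\mathbf x_1,\dots,\mathbf x_n\}$ is
$$S(E)=\sup_{\mathcal E}\Big\{\sum_{i=1}^n\big[v(E)-v(M_{\mathcal E}(\mathbf x_i))+N\log\langle\mathbf x_i\rangle_E\big]-K_0\max_j\Delta(E,E_j)\Big\},$$
where $K_0$ is chosen in Lemma 3.1.

The score is unchanged when $E$ and the data undergo the same affine transformation. The list $(E)$ shows that $S(E)\ge0$. The score is lower semicontinuous in the data. As a function of $E$, it is either identically infinite or Lipschitz for $\Delta$. Finally, $\langle\cdot\rangle_{E_j}\le2\langle\mathbf x\rangle_{E_j}$ on $M_{\mathcal E}(\mathbf x)$, so (2.2) gives
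$$\sum_ic\big(E,M_{\mathcal E}(\mathbf x_i)\big)\le S(E)+K_0\max_j\Delta(E,E_j)+C\qquad\text{for }E\text{ in }\mathcal E.\tag{3.1}$$

LEMMA 3.1. *The constant $K_0$ can be chosen, depending only on $p$, such that under* (2.1)
$$\Pr(S(E_0)>x)\le C(1+x)^{Pn}e^{-x}\qquad\text{for all }x\ge0.$$

PROOF. Let $u\ge0$ be an integer. If $\Delta(E_0,E(\boldsymbol\mu,\boldsymbol\Sigma))\le u+1$, then the norms of $\boldsymbol\mu$, $\boldsymbol\Sigma$ and $\boldsymbol\Sigma^{-1}$ are at most $e^{2u+2}$. Put an exponentially fine grid on these parameters. For a suitable $K_0=K_0(p)$, we obtain a set $\mathcal N_u$ of at most $Ce^{(K_0-1)u}$ lists that approximates every list of such ellipsoids, member by member, within distance 1. The approximation changes $v(M_{\mathcal E}(\mathbf x))$ by a bounded amount, uniformly in $\mathbf x$.

Fix $\mathcal E\in\mathcal N_u$, and divide $\mathbb R^p$ into cells on which all integers $\lfloor\log_2\langle\mathbf x\rangle_{E_j}\rfloor$ are constant. The cell of $\mathbf x$ is contained in $M_{\mathcal E}(\mathbf x)$ dilated by $3\sqrt P$ about its center, and $v(M_{\mathcal E}(\cdot))$ varies by at most $p\log2$ on it. Hence the integral of $e^{-v(M_{\mathcal E}(\cdot))}$ over any cell is at most $K$. At most $C(1+u+x)^P$ cells meet the ball of radius $e^{x/\alpha}$ about $\mathbf 0$. By (2.1), the variable
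$$Z_{\mathcal E}=\prod_{i=1}^n\langle X_i\rangle_{E_0}^N\,e^{-v(M_{\mathcal E}(X_i))}\,\mathbf 1\{\|X_i\|\le e^{x/\alpha}\}$$
therefore has expectation at most $C(1+u+x)^{Pn}$.

Suppose that $S(E_0)>x$. Then either some $\|X_i\|>e^{x/\alpha}$, which has probability at most $Ce^{-x}$, or $Z_{\mathcal E}>e^{x+K_0u-C}$ for some $u$ and some $\mathcal E\in\mathcal N_u$. By Markov's inequality, the latter has probability at most $C\sum_ue^{-x-u}(1+u+x)^{Pn}$. □

LEMMA 3.2. *There is a constant $L=L(p,\alpha)$ with the following property. Let $\sigma$ be admissible and $\tau=\sigma n-L\sqrt n>0$. If $r_0$ is sufficiently large, then at every collection with finite scores the sets*
$$D(E)=\{\mathbf t:\log\langle\mathbf t\rangle_E\le r(E)\},\qquad r(E)=r_0+S(E)/\tau,$$
*have a point in common.*

PROOF. Since $\sigma\le\alpha$, the condition $\tau>0$ forces $n>L^2/\alpha^2$. By taking $L$ large, we may thus assume that $n$ exceeds any given $K$, and in particular that $n\ge P$.

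Take $\mathcal E=(E,E')$ and $M=M_{\mathcal E}(\mathbf x_i)$. By (2.4) and the triangle inequality,
$$\min(1,\alpha)\,\Delta(E,E')\le c(E,M)+c(E',M),\qquad d(E,E')\le\frac{c(E,M)}\alpha+c(E',M).$$
Sum over $i$ and use (3.1). The first inequality yields $n\Delta(E,E')\le K(S(E)+S(E'))+C$. The second then yields
$$d(E,E')\le\Big(\frac1{\alpha n}+\frac K{n^2}\Big)S(E)+\frac Kn\,S(E')+C.$$
We have $\tau\le\alpha n-L\sqrt n$. So for $L$ large, and with $K$ independent of $L$,
$$d(E,E')\le(1-n^{-1/2})\,\frac{S(E)}\tau+K\,\frac{S(E')}\tau+C.\tag{3.2}$$
For $r_0\ge C$, the right-hand side is at most $(1-n^{-1/2})r(E)+Kr(E')$.

Suppose that the compact convex sets $D(E)$ have no common point. By Helly's theorem there is a minimal subfamily $D(E_1),\dots,D(E_k)$ with empty intersection, and $k\le P$. Put $r_j=r(E_j)$. By minimality none of these sets contains another, so (2.2) gives $r_j<d(E_j,E_l)+r_l$ for $j\ne l$. Together with (3.2), this implies $r_j\le K\sqrt n\,r_l$. Hence $\Delta(E_j,E_l)\le K\sqrt n\,r_j$ for all $j$ and $l$.

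Apply (2.7) to this conflict, with $\mathcal E=(E_1,\dots,E_k)$ and $M_i=M_{\mathcal E}(\mathbf x_i)$. By (3.1), some $j$ satisfies
$$\sigma nr_j-C\le S(E_j)+K\sqrt n\,r_j\le(\tau+K\sqrt n)\,r_j.$$
Thus $(L-K)\sqrt n\,r_j\le C$, which is impossible if $L\ge K+1$ and $r_0>C$. □

THE CONSTRAINED ESTIMATOR. Let $\mathbf t_{0,n}$ be any initial estimator. Define $\mathbf t_n$ as the point of $\bigcap_ED(E)$ nearest to $\mathbf t_{0,n}$ in the Mahalanobis distance of the sample covariance matrix. If that matrix is singular or the scores are infinite, put $\mathbf t_n=\mathbf t_{0,n}$. These exceptions have probability 0.

The construction is affine equivariant and does not depend on the order of the data. It is also Borel. Indeed, the intersection may be restricted to a dense sequence of ellipsoids, and the nearest point is the limit of the nearest points in the finite intersections.

THEOREM 3.1. *Assume* (2.1). *If $\sigma$ is admissible and $\sigma n>L\sqrt n$, the constrained estimator satisfies $\alpha B(\mathbf t_n)\ge\sigma n-L\sqrt n$. Consequently,*
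$$\lim_{n\to\infty}\alpha B_n^*/n=\sigma^*(p,\alpha).$$

PROOF. Almost surely $\log\langle\mathbf t_n\rangle_{E_0}\le r_0+S(E_0)/\tau$. By Lemma 3.1, $\Pr(\|\mathbf t_n\|>a)=O(a^{-\tau}(\log a)^{Pn})$. The limit follows on letting $\sigma\uparrow\sigma^*$ and using Theorem 2.2. □

**4. Value of the maximal tail performance.** It remains to find the admissible numbers. We first reduce (2.7) to a finite system of inequalities.

LEMMA 4.1. *Let $\sigma>0$. Suppose that for every $2\le k\le P$, every probability vector $q$ with $k$ positive entries, and every map $\varphi$ of $\{1,\dots,k\}$ into itself without fixed points, there exist*

(a) *a probability vector $\lambda$, and a matrix $\gamma_{ji}\ge0$ with row sums $\lambda_j$ and column sums $q_i$,*

(b) *numbers $y_{jl}\ge0$ and $b\in\{0,1\}$ for which*
$$\theta_{jl}=y_{jl}+b\mathbf 1\{\varphi(j)=l\}\le1,\qquad u_l=\sigma\lambda_l-\sum_j\lambda_j\theta_{jl}\ge0,$$

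*such that for all $i$ and $j$*
$$\Big(P-\sum_l\theta_{jl}\Big)\gamma_{ji}+\sum_l\theta_{lj}\gamma_{li}+\lambda_jy_{ji}+\delta_{ij}u_j\le N\lambda_jq_i.\tag{4.1}$$
*Then $\sigma$ is admissible.*

PROOF. Fix a conflict and ellipsoids $M_1,\dots,M_n$. Write $\gtrsim$ for an inequality that holds up to an additive constant depending only on $n,p,\alpha,\sigma$.

We first express the conflict by affine functions. For linear functionals $z,z'$ on the space of affine functions, let $Q(z,z')=\sum_je^{-2r_j}(z,z')_{E_j}$, using the dual inner products. The functionals with $z(1)=1$ are the evaluations at points, so the minimum $V$ of $Q(z,z)$ over them exceeds 1. The minimizer $z^*$ satisfies $Q(z^*,z)=Vz(1)$ for all $z$. Define $g_j\ne0$ by $z(g_j)=V^{-1}e^{-2r_j}(z^*,z)_{E_j}$. Then
$$\sum_jg_j=1,\qquad\|g_j\|_{E_j}\le e^{-r_j}.$$
In particular, $\max_l\|g_l\|_G\ge1/P$ for every ellipsoid $G$.

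Next we divide the ellipsoids $M_1,\dots,M_n,E_1,\dots,E_k$ into classes. Multiply each $g_l$ by $(5P^2)^{lh}$, for an integer $h\ge0$. For given $G$ and $l\ne l'$, the ratio $\|g_l\|_G/\|g_{l'}\|_G$ lies between $1/(2P)$ and $2P$ for at most one $h$. So we can choose $h\le(n+P)P^2$ such that each of our ellipsoids $G$ has an index $l$, its *class*, with $\|g_l\|_G\ge2P\|g_{l'}\|_G$ for all $l'\ne l$. After this rescaling,
$$\log\|g_l\|_G\gtrsim0\ \text{ for }G\text{ in class }l,\qquad d(E_j,G)\gtrsim r_j+\log\|g_j\|_G\ \text{ for all }G.\tag{4.2}$$

Let $\varphi(j)$ be the class of $E_j$. If $\varphi(j)=j$ for some $j$, then $r_j$ is bounded by (4.2), and (2.7) follows from $c\ge0$. Assume therefore that $\varphi$ has no fixed points. From now on we use only the indices of nonempty classes. They are mapped into themselves by $\varphi$, so there are at least two.

Give each $M_i$ weight $(1-\epsilon)/n$, and spread weight $\epsilon>0$ equally over the ellipsoids of the conflict. Let $q_i>0$ be the weight of class $i$. Let $v_i$, $d_{ji}$ and $m_{il}$ be the weighted averages of $v(G)$, $d(E_j,G)$ and $\log\|g_l\|_G$ over $G$ in class $i$. Put
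$$\bar c_j=v(E_j)-\sum_iq_iv_i+N\sum_iq_id_{ji}.$$
It suffices to prove $\sum_j\lambda_j\bar c_j\gtrsim\sigma\sum_j\lambda_jr_j$, since we can then let $\epsilon\to0$.

Take a set $T$ of indices, and an ellipsoid $G_l$ in class $l$ for each $l\in T$. Choose functionals $z_l$ of dual norm 1 for $G_l$ with $z_l(g_l)=\|g_l\|_{G_l}$. In each row of the matrix $(z_l(g_{l'}))_{l,l'\in T}$, the absolute off-diagonal entries sum to at most half the diagonal entry. Its determinant is therefore at least $2^{-P}\prod_T\|g_l\|_{G_l}$ in absolute value. It is also at most $V_{E_j}\prod_Te^{d(E_j,G_l)}$, where $V_{E_j}$ is the volume spanned by the $g_l$, $l\in T$. Since $V_G\le\prod_T\|g_l\|_G$, inequality (2.3) gives, for every $G$,
$$v(E_j)-v(G)+(P-|T|)\,d(E_j,G)\gtrsim\sum_{l\in T}\big[\log\|g_l\|_{G_l}-d(E_j,G_l)-\log\|g_l\|_G\big].$$

Average this over a random set $T$ that contains $l$ with probability $\theta_{jl}$, over $G$ in class $i$, and over $G_l$ in class $l$. If $b=1$, take $G_{\varphi(j)}=E_j$ instead, for which the first two terms in brackets are together $\gtrsim0$. We obtain
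$$v(E_j)-v_i+\Big(P-\sum_l\theta_{jl}\Big)d_{ji}\gtrsim\sum_ly_{jl}(m_{ll}-d_{jl})-\sum_l\theta_{jl}m_{il}.\tag{4.3}$$

Put $x_{ji}=\sum_l\theta_{lj}\gamma_{li}+\delta_{ij}u_j\ge0$, so that $\sum_ix_{ji}=\sigma\lambda_j$. Multiply (4.1) by $d_{ji}\ge0$ and sum. Using (4.3) and then (4.2), we find
$$\begin{aligned}
\sum_j\lambda_j\bar c_j&\ge\sum_{j,i}\gamma_{ji}\Big[v(E_j)-v_i+\Big(P-\sum_l\theta_{jl}\Big)d_{ji}\Big]+\sum_{j,i}(\lambda_jy_{ji}+x_{ji})d_{ji}\\
&\gtrsim\sum_{j,l}\lambda_jy_{jl}m_{ll}-\sum_{j,i,l}\gamma_{ji}\theta_{jl}m_{il}+\sum_{j,i}x_{ji}(r_j+m_{ij})\\
&=\sigma\sum_j\lambda_jr_j+\sum_l\Big(u_l+\sum_j\lambda_jy_{jl}\Big)m_{ll}.
\end{aligned}$$
The last sum is $\gtrsim0$ by (4.2), because its coefficients are nonnegative and add up to at most $\sigma$. □

We solve (4.1) first for very heavy tails.

LEMMA 4.2. *If $\alpha\le\sqrt p$, then $\alpha$ is admissible.*

PROOF. The quantity $c-\alpha d$ does not depend on $\alpha$ and is nonnegative by (2.4). Hence $c/\alpha$ is nonincreasing in $\alpha$, and it suffices to treat $\sigma=\alpha=\sqrt p$. Then $N=\sigma^2+\sigma$ and $P=\sigma^2+1$. We take $b=1$.

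Let $\lambda$ be the stationary distribution of the Markov chain that moves from $j$ to $\varphi(j)$ with probability $1/\sigma$, and otherwise draws a new state from $q$. Thus $\lambda_l>0$ and
$$\sigma\lambda_l=(\sigma-1)q_l+\nu_l,\qquad\nu_l=\sum_{j:\varphi(j)=l}\lambda_j.$$
The set $J_l=\{j\ne l:\varphi(j)\ne l\}$ has $\lambda$-mass
$$a_l=1-\lambda_l-\nu_l=1-(\sigma+1)\lambda_l+(\sigma-1)q_l.$$
Define
$$s_l=\big(1-(\sigma+1)\lambda_l\big)^+,\qquad\bar\eta_l=\frac{q_l\min(\sigma-1,\sigma s_l)}{s_l+(\sigma-1)q_l}.$$
The denominator equals $a_l$ when $s_l>0$, so in all cases $\bar\eta_la_l=q_l\min(\sigma-1,\sigma s_l)$. Clearly $\bar\eta_l\le\sigma q_l$. Also $\bar\eta_l<\sigma/(\sigma+1)$, because $(\sigma+1)\min(\sigma-1,\sigma s_l)\le\sigma(\sigma-1)+\sigma s_l$ and $q_l<1$.

We need one further inequality:
$$\bar\eta_l(1-\sigma\nu_l)\le\sigma(\sigma-1)q_l.\tag{4.4}$$
To prove it, drop the index and assume $s>0$. If $\sigma\lambda\le\sigma-1$, then $1-\sigma\nu\le\sigma a$, and (4.4) follows. Otherwise, since $\sigma^2\ge2$,
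$$1-\sigma\nu=1-\sigma^2\lambda+\sigma(\sigma-1)q\le(\sigma-1)(1+\sigma q).$$
Now (4.4) follows from $(1+\sigma q)\min(\sigma-1,\sigma s)\le\sigma s+\sigma(\sigma-1)q=\sigma a$.

For parameters $\eta_l\in[0,\bar\eta_l]$, put $y_{jl}=\eta_l\mathbf 1\{j\in J_l\}$. Then $\theta_{jl}\le1$ and $u_l=(\sigma-1)q_l-\eta_la_l\ge0$. For each $j$, at most $k-2\le p-1$ of the $y_{jl}$ are nonzero, so
$$e_j:=P-\sum_l\theta_{jl}>p-(p-1)\frac{\sigma}{\sigma+1}=\sigma.$$
For a vector $\xi$ write $\Theta_j(\xi)=\sum_l\theta_{lj}\xi_l$, and note that $\Theta_j(\lambda)=\sigma\lambda_j-u_j\le\sigma\lambda_j$. We shall obtain equality in (4.1), that is,
$$e_j\gamma_{ji}+\Theta_j(\gamma_{\cdot i})=w_{ji}:=\lambda_j(Nq_i-y_{ji})-\delta_{ij}u_i.\tag{4.5}$$

Consider the box of all $(\eta,\gamma)$ with $0\le\eta_l\le\bar\eta_l$ and $0\le\gamma_{ji}\le N\lambda_jq_i/\sigma$. Put
$$\hat\gamma_{ji}=\frac{q_i\gamma_{ji}}{\max(q_i,\sum_l\gamma_{li})},\qquad R_{ji}=w_{ji}-\Theta_j(\hat\gamma_{\cdot i}).$$
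Map $\gamma_{ji}$ to $R_{ji}^+/e_j$, and map $\eta_i$ to the point of $[0,\bar\eta_i]$ nearest to $\eta_i-R_{ii}$. This is a continuous map of the box into itself, so it has a fixed point by Brouwer's theorem. We show that all $R_{ji}\ge0$ there.

Suppose that $R_{ii}<0$. Then $\eta_i=\bar\eta_i$. If $\sigma s_i\ge\sigma-1$, then $u_i=0$ and
$$\Theta_i(\hat\gamma_{\cdot i})\le(Nq_i/\sigma)\,\Theta_i(\lambda)\le N\lambda_iq_i=w_{ii}.$$
If $\sigma s_i<\sigma-1$, then
$$w_{ii}=q_i(N\lambda_i+\sigma s_i-\sigma+1)\ge q_i\ge\Theta_i(\hat\gamma_{\cdot i}).$$
Both conclusions contradict $R_{ii}<0$. So either $R_{ii}=0$, in which case $\gamma_{ii}=0$, or $R_{ii}>0$, in which case $\eta_i=0$.

Put $\beta=N-\eta_i/q_i\ge\sigma^2$. The bound $\gamma_{li}\le\beta\lambda_lq_i/\sigma$ holds for $l=i$ by the preceding alternative. It holds for $l\in J_i$ because then $w_{li}=\beta\lambda_lq_i$. Now let $j\ne i$. Every $l$ with $\varphi(l)=j$ lies in $J_i\cup\{i\}$, and $\theta_{lj}\le\eta_j+(1-\eta_j)\mathbf 1\{\varphi(l)=j\}$ for all $l$. Therefore
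$$\Theta_j(\hat\gamma_{\cdot i})\le q_i\big[\eta_j+(1-\eta_j)\beta\nu_j/\sigma\big].$$
Since $w_{ji}\ge\beta\lambda_jq_i$, it follows from (4.4) that
$$\frac{R_{ji}}{q_i}\ge\frac\beta\sigma\big[(\sigma-1)q_j+\eta_j\nu_j\big]-\eta_j\ge\sigma(\sigma-1)q_j-\eta_j(1-\sigma\nu_j)\ge0.$$

Thus $e_j\gamma_{ji}+\Theta_j(\hat\gamma_{\cdot i})=w_{ji}$ for all $i$ and $j$. Summing over $j$ gives
$$\sum_je_j(\gamma_{ji}-\hat\gamma_{ji})+P\sum_j\hat\gamma_{ji}=Nq_i-\eta_ia_i-u_i=Pq_i.$$
This excludes $\sum_j\gamma_{ji}>q_i$. Hence $\hat\gamma=\gamma$, the column sums are $q_i$, and (4.5) holds.

Finally, $\sum_iw_{ji}=e_j\lambda_j+\Theta_j(\lambda)$. So $\xi_j=\sum_i\gamma_{ji}-\lambda_j$ satisfies $e_j\xi_j=-\Theta_j(\xi)$. At an index maximizing $|\xi_j|/\lambda_j$ this gives $e_j|\xi_j|\le\sigma|\xi_j|$. Hence $\xi=0$, and Lemma 4.1 applies. □

In the remaining cases we take $b=0$ and let $y_{jl}=\theta_l$ be independent of $j$. With $|\theta|=\sum_l\theta_l$, the requirements of Lemma 4.1 become $0\le\theta_l\le\min(1,\sigma\lambda_l)$ and
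$$(P-|\theta|)\gamma_{ji}\le\Lambda_{ji}:=N\lambda_jq_i-\lambda_j\theta_i-\theta_jq_i-\delta_{ij}(\sigma\lambda_j-\theta_j).\tag{4.6}$$
Define $\psi_N(x)=(1-x)/(1+\sigma-Nx)$ if $Nx<1+\sigma$, and $\psi_N(x)=\infty$ otherwise. This function is convex on $[0,1]$ when $N>1+\sigma$.

Suppose that a probability vector $\lambda$ and a number $\rho\ge1$ satisfy
$$\lambda_l\le\min\{\psi_N(q_l),\rho q_l\}\ \text{ for all }l,\qquad(1+\rho)\sigma\le N.\tag{4.7}$$
Then the *standard choice* is $\theta_l=\lambda_l(\sigma-Nq_l)/(1-q_l-\lambda_l)$ if $Nq_l<\sigma$, and $\theta_l=0$ otherwise. We have $\theta_l\le1$ because $\lambda_l\le\psi_N(q_l)$, and $\theta_l\le\sigma\lambda_l$ because $1-q_l-\lambda_l\ge1-Nq_l/\sigma$. Moreover $\Lambda\ge0$, since $\Lambda_{ll}=\lambda_l(Nq_l-\sigma)^+$ and $\Lambda_{ji}\ge(N-\rho\sigma-\sigma)\lambda_jq_i$ for $i\ne j$.

LEMMA 4.3. *If $\alpha>1$, then $\sigma=\min\{\alpha-1,\,2\sqrt N-2\}$ is admissible.*

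PROOF. We have $2\sigma\le N$, and $Nx^2-(\sigma+2)x+1\ge0$ for all $x$. So (4.7) holds with $\lambda=q$ and $\rho=1$. For the standard choice, $\Lambda$ is symmetric with row sums $(N-\sigma-|\theta|)q_j$. Since $N-\sigma\ge P$, we can take $\gamma=\Lambda/(N-\sigma-|\theta|)$. If the denominator vanishes, then $|\theta|=P$ and $\gamma_{ji}=q_jq_i$ will do. □

LEMMA 4.4. *The number $\sigma=\min_{2\le k\le P}(N/k+k-2)$ is admissible and less than $\alpha/2$ if $N\ge P(P+2)$ or $\alpha\ge4\sqrt p+20$. Whenever $N\le P(P+2)$, it satisfies*
$$\sigma\le2\sqrt{N+1}-2.\tag{4.8}$$

PROOF. First let $N\ge P(P+2)$, and put $A=\alpha-1\ge P(P+1)$. Then $\sigma=A/P+p$, and $P\le\sigma\le A/2$ because $P\ge3$. Let $H=\{l:q_l\ge2/A\}$ have $h\ge1$ elements and mass $Q\ge1-2(P-h)/A$. Then
$$\frac{AQ}h-\frac AP\ge\frac{P-h}{h}\Big(\frac AP-2\Big)\ge P-h,$$
so $\sigma\le AQ/h+h-1$. Put $N'=A+h$. By convexity, the last inequality gives
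$$\sum_{l\in H}\psi_{N'}(q_l)\ge h\,\psi_{N'}(Q/h)\ge1.$$
For $l\in H$ we have $(N'-\sigma)q_l\ge1$, so $\psi_{N'}(q_l)\ge1/\sigma$. As $h\le\sigma$, there is a probability vector $\lambda$ supported on $H$ with $1/\sigma\le\lambda_l\le\psi_{N'}(q_l)$ for $l\in H$.

Take $\theta_l=\mathbf 1\{l\in H\}$ and $\gamma_{ji}=\lambda_jq_i$. For $j\notin H$, both sides of (4.6) vanish. For $i=j\in H$, it follows from $\lambda_j\le\psi_{N'}(q_j)$. For $i\ne j$ and $j\in H$, it follows from $\theta_i/q_i+1/\lambda_j\le A/2+\sigma\le N'$. This settles the first case.

Now let $N\le P(P+2)$. A minimizing $k$ satisfies $k(k-1)\le N\le k(k+2)$. Denote $k$ and $N/k$, in increasing order, by $k_1$ and $k_2$. Then
$$k_1k_2=N,\qquad k_1+k_2=\sigma+2,\qquad k_2-k_1\le2,$$
which proves (4.8).

Assume in addition that $\alpha\ge4\sqrt p+20$. Then $\sigma\ge2\sqrt N-2\ge8$. We have $\psi_N(1/k_1)=1/k_1$, and we take
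$$\rho=\psi_N'(1/k_1)=\frac{k_2-1}{k_1-1}\ge1.$$
Since $k_1\ge\sigma/2$,
$$(1+\rho)\sigma=\frac{\sigma^2}{k_1-1}\le2\sigma+6\le4\sqrt{N+1}+2\le\alpha-1,\tag{4.9}$$
where the last step is equivalent to $(\alpha-11)^2\ge16p+128$. In particular, $\sigma<\alpha/2$.

To obtain $\lambda$ as in (4.7), we show that $\sum_l\min\{\psi_N(q_l),\rho q_l\}\ge1$. Suppose that $\psi_N(q_l)<\rho q_l$ for exactly $h$ indices. The case $h=0$ is clear. Otherwise let $x$ be the mean of these $q_l$. By convexity the sum is at least
$$h\,\psi_N(x)+\rho(1-hx).$$
This is at least 1 if $\psi_N(x)\ge x$. If $\psi_N(x)<x$, then $1/k_2<x<1/k_1$, so $h\le1/x<k_2$. By the minimality of $\sigma$, no integer $h\le P$ lies strictly between $k_1$ and $k_2$, so $h\le k_1$. Bounding $\psi_N$ by its tangent at $1/k_1$, we see that the sum is at least $h/k_1+\rho(1-h/k_1)\ge1$.

Take such a $\lambda$ and the standard choice of $\theta$. By the max-flow min-cut theorem, a matrix $\gamma\ge0$ with margins $\lambda$ and $q$ satisfying (4.6) exists provided that
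$$\sum_{j\in J,\,i\in I}\Lambda_{ji}\ge(P-|\theta|)(\xi+\zeta-1),\qquad\xi=\lambda(J),\ \ \zeta=q(I),\tag{4.10}$$
for all index sets $J$ and $I$. Here $\lambda(J)=\sum_{j\in J}\lambda_j$, and similarly for $q$ and $\theta$. We may assume $\xi+\zeta>1$.

In the difference of the two sides of (4.10), the coefficient of $\theta_l$ is 0 on $J\cap I$, is $\xi-1\ge-\zeta$ on $J\setminus I$, is $\zeta-1\ge-\xi$ on $I\setminus J$, and is positive elsewhere. Use $\theta_l\le\sigma\lambda_l$ and $\xi+\zeta-1\le\xi\zeta$. The difference is then at least
$$\begin{aligned}
&(\alpha-1)\xi\zeta-\sigma\big[\lambda(J\cap I)+\zeta\lambda(J\setminus I)+\xi\lambda(I\setminus J)\big]\\
&\qquad\ge(\alpha-1)\xi\zeta-\sigma\big[\zeta\lambda(J)+\xi\lambda(I)\big]\ge\xi\zeta\big[\alpha-1-(1+\rho)\sigma\big].
\end{aligned}$$
This is nonnegative by (4.9). □

We can now state the main result.

THEOREM 4.1. *Let $p\ge2$, assume* (2.1), *and let $\bar\sigma$ be given by* (1.1). *Then $B_n^*/n\to\sigma^*/\alpha$, where:*

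(i) *$\bar\sigma-1\le\sigma^*\le\bar\sigma$ for all $\alpha>0$.*

(ii) *$\sigma^*=\alpha$ if and only if $\alpha\le\sqrt p$.*

(iii) *If $\alpha\ge\min\{4\sqrt p+20,\ p^2+3p+3\}$, then*
$$\sigma^*=\bar\sigma=\min_{k=2,\dots,p+1}\Big(\frac{\alpha+p}k+k-2\Big)<\frac\alpha2.$$

PROOF. The limit is Theorem 3.1, and the upper bounds on $\sigma^*$ are in Theorem 2.2. Lemma 4.2 completes (ii). Lemma 4.4 completes (iii), since $N\ge P(P+2)$ means $\alpha\ge p^2+3p+3$. The lower bound in (i) is trivial for $\alpha\le1$, and it follows from (iii) for $N\ge P(P+2)$. In the remaining case it follows from Lemma 4.3 and (4.8). □

REMARK 4.1. Lemmas 4.2 and 4.3 give $\sigma^*\ge\alpha/2$ for all $\alpha\le4\sqrt p+4$. So the performance $B\sim n/2$ of the coordinatewise median can be matched by affine equivariant estimators up to that value of $\alpha$, and cannot be matched from $4\sqrt p+20$ on. For Student distributions in dimension 10, for instance, $B_n^*\sim n$ with up to 3 degrees of freedom, whereas $B_n^*\sim7n/27$ with 54 degrees of freedom.

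**5. Breakdown point and tail performance.** The replacement breakdown point $\varepsilon^*(\mathbf t_n,\mathbf X)$ is the smallest fraction of the points of $\mathbf X$ whose replacement can make $\mathbf t_n$ unbounded. A collection is in *general position* if no $p+1$ of its points lie in a hyperplane. Let $B_{n,m}^*$ be the supremum of $B(\mathbf t_n)$ over the estimators that have $\varepsilon^*(\mathbf t_n,\mathbf X)\ge m/n$ at every $\mathbf X$ in general position.

In the range of Theorem 4.1(iii), the inequality $B\ge m$ of the monotone theory eventually fails for every sequence of estimators with breakdown points $m/n\to\frac12$. The inequality $B\le n-m+1$ does survive, as in the univariate work of Kušnier and Mizera (2001). We show that it is essentially the only additional restriction.

THEOREM 5.1. *Assume* (2.1), *and let $1\le m\le\lfloor(n-p+1)/2\rfloor$. Then*
$$\min\{B_n^*,\,n-m+1-p\}\le B_{n,m}^*\le\min\{B_n^*,\,n-m+1\}.$$
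*In particular, if $m/n\to\varepsilon$, then $B_{n,m}^*/n\to\min\{\sigma^*/\alpha,\,1-\varepsilon\}$.*

PROOF. Put $h=n-m+1$. Suppose that $\mathbf t_n$ has the required breakdown point. For almost every $(\mathbf x_1,\dots,\mathbf x_h)$, the supremum of $\|\mathbf t_n\|$ over the other $m-1$ points is finite. This supremum is Lebesgue measurable, because its strict upper level sets are projections of Borel sets. So it is at most some $R>0$ on a bounded set $G\subset\mathbb R^{ph}$ of positive measure.

Apply $\mathbf x\mapsto3a\mathbf e_1+(a/R)\mathbf x$ to each of the $h$ points. If $(X_1,\dots,X_h)$ lies in the resulting image of $G$, then $\|\mathbf t_n\|>a$ by equivariance. By (2.1), for large $a$ this has probability at least a constant times $a^{ph}a^{-Nh}=a^{-\alpha h}$. Hence $B(\mathbf t_n)\le h$.

For the lower bound we modify an arbitrary estimator $\mathbf t_n$ in one step. For a subcollection $H$ of $h$ points, let $\kappa(H)$ be the ratio of the largest to the smallest volume of a simplex with $P$ vertices in $H$. Put $\kappa(H)=\infty$ if one of these volumes is 0. Let $\kappa=\min_H\kappa(H)$, let $\mathcal H$ be the family of minimizers, and fix $L_0\ge1$.

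Put $\mathbf t_{1,n}=\mathbf t_n$ if $\kappa=\infty$. Do the same if the barycentric coordinates of $\mathbf t_n$ are at most $L_0e^\kappa$ in absolute value for every simplex with vertices in a member of $\mathcal H$. Otherwise let $\mathbf t_{1,n}$ be the average of the means of the members of $\mathcal H$. This defines an affine equivariant estimator. By Cramer's rule, for any $P$ points $T$ of any $H\in\mathcal H$ with $\kappa<\infty$,
$$\max_{\mathbf x\in H}\|\mathbf x\|\le P\kappa\max_{\mathbf x\in T}\|\mathbf x\|.\tag{5.1}$$

Replace at most $m-1$ points of a collection $\mathbf X$ in general position. At least $h$ original points remain, so $\kappa$ is bounded in terms of $\mathbf X$. Every $H\in\mathcal H$ contains at least $h-m+1\ge P$ original points. So $\mathbf t_{1,n}$ is bounded, either through its barycentric coordinates with respect to these points or by (5.1). Hence $\varepsilon^*(\mathbf t_{1,n},\mathbf X)\ge m/n$.

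It remains to bound the probability that $\|\mathbf t_{1,n}\|>a\ge\|\mathbf t_n\|$. Fix $0<\delta<1$. Suppose first that $\kappa\le a^\delta$. Some $H\in\mathcal H$ contains a point of norm greater than $a$. By (5.1), at least $h-p$ of its points have norm greater than $a^{1-\delta}/P$. This has probability $O(a^{-\alpha(1-\delta)(h-p)})$.

Suppose next that $\kappa>a^\delta$. Then some barycentric coordinate of $\mathbf t_n$ exceeds $\exp(a^\delta)$ in absolute value. By Cramer's rule,
$$\exp(a^\delta)\le C\big(a+\max_i\|X_i\|\big)^p/V,\tag{5.2}$$
where $V$ is the smallest volume of a simplex in the sample. Each such volume is proportional to a product of $p$ distances, each from an observation to a proper affine subspace spanned by other observations. By (2.1), an observation lies within $x$ of a given hyperplane with probability at most $Cx$. Hence $\Pr(V\le x)=O(x^{1/p})$. Together with the tail bound for $\max_i\|X_i\|$, this shows that the probability of (5.2) decreases faster than every power of $a$.

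Letting $\delta\to0$ gives $B(\mathbf t_{1,n})\ge\min\{B(\mathbf t_n),h-p\}$. The last assertion follows from Theorem 3.1. □

REMARK 5.1. Neither construction needs to cost asymptotic efficiency at $f$. By (2.2) and (3.2), the constrained estimator equals $\mathbf t_{0,n}$ whenever
$$\log\langle\mathbf t_{0,n}\rangle_{E_0}+KS(E_0)/\tau+C\le r_0.$$
The lower bounds on tail performance and breakdown point do not depend on $r_0$ or $L_0$. Taking both large enough, we can therefore make $\mathbf t_{1,n}$ coincide with any prescribed affine equivariant estimator with probability at least $1-1/n$.
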